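# On the Capacity Region of Coded Entanglement Switching with a Small Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a quantum switch that delivers Bell pairs and GHZ states to prescribed groups among $k$ users while storing far fewer than $k$ qubits. Links are noiseless and generate Bell pairs at a common rate $\mu$. Users may store qubits, process them and communicate classically without limit. We show that coding across groups lets a switch of constant size deliver $n$-partite states at a cost arbitrarily close to $(1+\sqrt{n-1})^2$ link-level pairs each. When the memory is $o(k)$ and requests stay within clusters of bounded size, no stabilizer protocol does asymptotically better, and uncoded swapping and fusion cost $2n$. For balanced traffic of this kind, this determines the asymptotic stabilizer capacity region. For bipartite and tripartite rates the region is $4C_2+(3+2\sqrt2)C_3\le k\mu$. We also treat arbitrary local operations. For disjoint groups of size $n$, a switch with $o(k)$ memory loses a fraction $\Theta(1/\sqrt n)$ of the unlimited-memory capacity, and one stored qubit suffices to attain this order.

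## 1 Introduction

A quantum switch turns link-level Bell pairs, which appear at random times, into entanglement among its users. It needs memory to hold one user's qubit until that user's partners are ready. Vardoyan, Nain, Guha and Towsley [1] asked which combinations of bipartite and tripartite rates a finite memory can support. They analyzed a family of measurement policies with one or two qubits per link, counting entanglement among any pair or triple of users as useful.

In this paper, we ask the same question when requests name their users, and we optimize over protocols in which the users also take part. The difficult case is a switch with many links and little memory. Such a switch rarely holds qubits from two members of one group at the same time, so it must entangle users who did not ask for each other. The capacity is then set by how efficiently the users can convert this entanglement into the states they want.

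Let $C_n$ be the total rate of $n$-partite GHZ states, with $n=2$ standing for Bell pairs. Unlimited memory gives the constraint $\sum_n nC_n\le k\mu$. We find that a small memory replaces the coefficient $n$ by

$$c_n=\left(1+\sqrt{n-1}\right)^2=n+2\sqrt{n-1}.$$

More precisely, suppose that traffic is balanced over the users, that group sizes are bounded, and that requests stay within clusters of at most $s$ users. Let the memory $m$ satisfy $m\to\infty$ and $ms/k\to0$. Then the capacity region over all adaptive stabilizer protocols is asymptotically

$$\sum_n c_nC_n\le k\mu \tag{1}$$

(Claim 8). Swapping and fusion without coding cost $2n$ pairs per state (Claim 4). Hence stabilizer coding gives no gain for Bell pairs, a strict gain for every $n\ge3$, and a gain approaching a factor of two for large $n$.

We then drop the stabilizer restriction. For disjoint groups of size $n$ and $m=o(k)$, the best protocol loses a fraction of the unlimited-memory capacity between $(\sqrt2-o(1))/\sqrt n$ and $2/\sqrt n$, where $k\to\infty$ first and $o(1)$ refers to large $n$ (Claim 10). A switch that stores one qubit meets the upper estimate. The loss is positive for every fixed $n$, so full throughput requires memory linear in $k$ under any protocol.

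The paper is organized as follows. Section 2 reviews related work, and Section 3 defines the model. Section 4 presents the coding scheme. Section 5 proves the matching converse for stabilizer protocols, and Section 6 proves the converse for arbitrary protocols. We conclude in Section 7.

## 2 Background and Related Work

Markov models of the switch were developed in [1–3]. Capacity regions and scheduling for requests between specified users, under limited memory or decoherence, are studied in [4–6]. These works optimize the choice of link-level pairs to generate and measure together. Fusion of Bell pairs at the end nodes is considered in [7]. None of them codes across requests.

The closest results on memory are those of Prielinger et al. [8] and Hu et al. [9]. The former release switch qubits before all links have succeeded. The latter determine the minimum persistent memory for one copy of a graph state, using a Schmidt-rank bound. Our switch prepares small states sequentially in the same way, but our concern is the long-run rate of many simultaneous requests. Resource states that can serve any pairing of the users are studied in [10, 11]. To our knowledge, the capacity of a switch with sublinear memory had not been characterized with coding allowed.

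Our scheme draws on several known ideas. Its uncoded special case is load balancing through a random intermediate node [12], whose throughput of about one half is optimal for classical load-balanced routing [13]. The gain over this case comes from the placement and delivery idea of coded caching [14]. The product indexing resembles that of [15], and the use of coded side information resembles [16]. Turning a linear code into an entanglement protocol by $X$-basis measurements is standard [17, 18].

Converses in this setting cannot be inferred from routing distances, since coding can beat routing even for unicast sessions in undirected networks [19]. Our first converse uses a Harder–Narasimhan filtration [20] of a system of subspaces. The second charges changes of a potential to the loss of local entropy, an idea found in [21]. It also uses entropies of random subsets, as in the area theorem of coding theory [22].

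## 3 System Description and Assumptions

Each of $k$ users has a link to the switch. The links generate perfect Bell pairs according to independent Poisson processes of rate $\mu$, regardless of the state of the memory. We call each such event an *arrival*. At an arrival, the switch may process the new qubit together with its memory in negligible time. It keeps at most $m\ge1$ qubits until the next arrival.

Users have unlimited noiseless memory, and classical communication is free. A *protocol* consists of finitely many steps of local operations and classical communication (LOCC) between arrivals. The model thus differs from [1] in three ways: memory is pooled, requests name their users, and users may process their qubits.

A *demand* assigns a rate $r_g\ge0$ to each group $g$ of at least two users. It is *achievable* if, as the horizon $t\to\infty$, there are protocols whose output has fidelity tending to one with a target state $\Gamma$. The target consists of $r_gt-o(t)$ copies of $(|0\cdots0\rangle+|1\cdots1\rangle)/\sqrt2$ on each group $g$. We write $C_n=\sum_{|g|=n}r_g$.

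With unlimited memory, a demand is achievable exactly when $\sum_{g\ni i}r_g\le\mu$ for every user $i$. Indeed, the switch can store everything and teleport the target, and LOCC cannot increase the entanglement between a user and the rest.

A demand is *balanced* if, for each $n$, every user takes part in $n$-partite requests at the same rate $nC_n/k$. It is *$s$-clustered* if the users can be partitioned into clusters of size at most $s$ so that every group with $r_g>0$ lies within a cluster. Groups in one cluster may overlap. We put

$$\eta=\sqrt{8ms/k}.$$

A *stabilizer protocol* uses only preparation of $|0\rangle$, Clifford gates, Pauli measurements and discarding, under arbitrary classical control. It is *uncoded* if, on every run, the qubits can be assigned to the delivered states so that no gate, measurement or link pair involves qubits assigned to two different states. A reused memory cell counts as a new qubit. The policies of [1] are uncoded, as are schemes in which users relay by swapping or fusion.

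Notation introduced in each of the next three sections is local to that section, unless referred to explicitly.

## 4 System with Coding Across Groups

In this section, the switch repeatedly distributes a fixed small state to whichever users arrive next. The users then assemble these states into the requested ones.

### 4.1 Description

Call a pair of integers $G\ge b\ge1$ *admissible* if there are vectors $\ell_h\in\mathbb F_2^b$, $h\in\mathbb Z_G$, such that any $b$ cyclically consecutive ones form a basis. The pairs $(G,1)$ and $(3,2)$ are admissible. So is $(G,b)$ whenever $G$ is a power of two. In that case take $\ell_h=\xi^h \bmod (\xi+1)^b$, and note that $(\xi+1)^b$ divides $\xi^G+1$.

Fix an admissible pair. Append $b$ further positions whose vectors are the standard basis of $\mathbb F_2^b$. A *window* is the state of $G+b$ qubits proportional to

$$\sum_{u\in\mathbb F_2^b}\ \bigotimes_p|\ell_p\cdot u\rangle .$$

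The switch distributes one window over $G+b$ successive arrivals using $b$ stored qubits. It holds $u$ in uniform superposition. At the arrival for position $p$, it adds $\ell_p\cdot u$ to its half of the link pair, measures that half in the $Z$ basis, and tells the user to subtract the outcome. After the last arrival it measures its register in the $X$ basis, and the last $b$ recipients correct the phase.

A bundle of $f$ windows with the same recipients is the same state with $u\in\mathbb F^b$, where $\mathbb F$ is the field of size $2^f$.

A *block* serves $G$ requests $h\in\mathbb Z_G$. Each request is an ordered group of $n$ users, with members $(h,0),\dots,(h,n-1)$. The block also has $b$ *hubs*, which are ordinary users. One user may play several roles. Every bundle in the block has position $h$ at a member of request $h$, and its last $b$ positions at the hubs.

Write $[n-1]=\{1,\dots,n-1\}$ and $S_z=\{z,\dots,z+b-1\}\subseteq\mathbb Z_G$. There are two kinds of bundles.

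- A *seed* is indexed by $i=(z,\alpha,y)$, where $z\in\mathbb Z_G$, $\alpha\in[n-1]^{\mathbb Z_G\setminus S_z}$ and $1\le y\le(n-1)^{b-1}$. Request $h$ *wants* this seed if $h\in S_z$. Position $h$ goes to $(h,0)$ in that case, and to $(h,\alpha_h)$ otherwise.
- A *delivery* is indexed by $w=(a,j)$, where $a\in[n-1]^{\mathbb Z_G}$ and $1\le j\le b$. Position $h$ goes to $(h,a_h)$.

Seed $i$ and delivery $w$ are *compatible* if $a$ agrees with $\alpha$ outside $S_z$. The hubs will force each delivery to equal a linear combination of its compatible seeds. Each recipient of a delivery holds its share of the compatible seeds that it does not want, and can cancel them.

We show below that the cost per delivered state is

$$c_n(x)=n+x+\frac{n-1}{x},\qquad x=G/b .$$

Its minimum over $x\ge1$ is $c_n$, attained at $x=\sqrt{n-1}$. The case $G=b=1$ is fusion at a single hub.

### 4.2 Numerical Results

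Table 1 evaluates the formulas proved in this paper. For tripartite states, two stored qubits and $G=3$ give the cost $35/6\approx5.833$, which is close to the stabilizer optimum. One qubit attains that optimum whenever $n-1$ is a perfect square.

| $n$ | Lower bound, all protocols | Stabilizer optimum $c_n$ | One-qubit scheme | Uncoded optimum |
|---|---|---|---|---|
| 2 | 2.58 | 4 | 4 | 4 |
| 3 | 3.85 | 5.828 | 6 | 6 |
| 5 | 6.30 | 9 | 9 | 10 |
| 10 | 12.25 | 16 | 16 | 20 |
| 26 | 30.64 | 36 | 36 | 52 |
| 101 | 111.84 | 121 | 121 | 202 |

*Table 1: Link pairs per delivered state for disjoint groups, as $k\to\infty$ with $m=o(k)$. With unlimited memory the cost is $n$.*

### 4.3 Analysis

**Claim 1.** *Let $D=b(n-1)^{G-1}$. For sufficiently large $f$, a stabilizer protocol converts a block exactly into $fD$ GHZ states for each request. The block uses $c_n(G/b)$ link pairs per state.*

*Proof.* There are $(n-1)^{G-1}$ seeds for each $z$. Hence there are $GD/b$ seeds, and each request wants $D$ of them. There are $(n-1)D$ deliveries. The cost per state is therefore

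$$\frac{f(G+b)\,\bigl(GD/b+(n-1)D\bigr)}{GfD}=c_n(G/b).$$

We first choose coefficients $\lambda_{wi}\in\mathbb F$ that vanish unless $w$ and $i$ are compatible. For a member $(h,v)$ with $v\ge1$, consider the $D\times D$ submatrix whose rows are the deliveries with $a_h=v$ and whose columns are the seeds wanted by $h$. Every row and every column has $b(n-1)^{b-1}$ compatible entries. A regular bipartite graph has a perfect matching, so the determinant is a nonzero polynomial in the coefficients. Over a large enough field, we can make all these determinants nonzero at once.

Let $u_i,u_w\in\mathbb F^b$ be the variables of the bundles. Each hub holds one coordinate of all of them. For every delivery $w$, it measures and announces its coordinate of $u_w-\sum_i\lambda_{wi}u_i$. The holders of $w$ subtract the corresponding constants. The state is now the uniform superposition over the seed variables, with $u_w=\sum_i\lambda_{wi}u_i$.

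Define the message of request $h$ by $M_h=(\ell_h\cdot u_i)_{i\text{ wanted by }h}\in\mathbb F^D$. The vectors $(\ell_h)_{h\in S_z}$ form a basis for each $z$, so the map from the seed variables to $(M_h)_h$ is a linear bijection.

Member $(h,0)$ already holds $M_h$. Member $(h,v)$ with $v\ge1$ holds $\sum_i\lambda_{wi}(\ell_h\cdot u_i)$ for each delivery with $a_h=v$. A compatible seed that $h$ does not want has $\alpha_h=v$, so this member also holds $\ell_h\cdot u_i$ for that seed. It subtracts these terms and inverts its submatrix, obtaining $M_h$. All these maps are $\mathbb F_2$-linear.

Every other register holds a linear function of the messages. Measuring these registers in the $X$ basis leaves a known phase that is linear in the message bits. The members $(h,0)$ remove it with $Z$ gates. The resulting state is proportional to $\bigotimes_h\sum_{M_h}|M_h\rangle^{\otimes n}$. ∎

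**Claim 2.** *For each group size $n$ in the demand, choose an admissible pair $(G_n,b_n)$, and put $x_n=G_n/b_n$. If $m\ge\sum_nb_n$ and*

$$\sum_{g\ni i}\frac{c_{|g|}(x_{|g|})}{|g|}\,r_g\le\mu\quad\text{for every user } i, \tag{2}$$

*then the demand is achievable by a stabilizer protocol. This holds for every $k$, without balance or clustering.*

*Proof.* Let $\mu_{n,i}$ be the contribution of the groups of size $n$ to the left side of (2). Assign each arrival on link $i$ to size $n$ with probability $\mu_{n,i}/\mu$, and give each size its own register.

Fix $n$ and write $G=G_n$, $b=b_n$. The arrivals assigned to $n$ form a Poisson process of rate $c_n(x_n)C_n$. Their links are independent, with distribution

$$\pi_i=\frac1{nC_n}\sum_{g\ni i,\ |g|=n}r_g .$$

Thus the tuple of recipients of a window, which we call its *type*, has distribution $\pi^{\otimes(G+b)}$.

Now assign the roles of a block at random. Choose the $G$ requests independently, taking $g$ with probability $r_g/C_n$ and ordering it uniformly. Choose the hubs independently from $\pi$. Each window of the block uses one member of each request and all the hubs, so its type also has distribution $\pi^{\otimes(G+b)}$.

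For each assignment $\omega$, plan to run $\lfloor(1-t^{-1/4})\Pr(\omega)\,C_nt/(GfD)\rfloor$ blocks. By Claim 1, the plan needs at most a fraction $1-t^{-1/4}$ of the mean supply of each type, up to a bounded rounding error. The supply fluctuates by $O(\sqrt t)$, so it suffices with probability tending to one. Group $g$ receives $r_gt-o(t)$ states. ∎

The admissible ratios are dense in $[1,\infty)$. For bounded group sizes, a memory independent of $k$ therefore brings all the costs arbitrarily close to $c_n$.

For a single size, take $b=1$ and let $G$ be the integer nearest to $\sqrt n$. Since $(G-\sqrt n)^2\le1$, this one-qubit scheme has cost

$$c_n(G)\le n+2\sqrt n. \tag{3}$$

## 5 System with Stabilizer Operations

In this section, we show that the cost $c_n$ is optimal among stabilizer protocols. We begin with a reduction that also applies to arbitrary protocols.

### 5.1 Description

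Fix an $s$-clustered demand. Add a fictitious *helper* that has unlimited memory, has no demand, and forms a cluster of its own. We refer to the users and the helper as *nodes*.

A *round protocol* proceeds as follows. In each round, the switch starts with no qubits. It is given Bell pairs with a set of nodes containing at most one node from each cluster, and may share several pairs with the same node. All parties then perform LOCC, and the switch ends the round with no qubits. The *cost* $N$ is the total number of Bell pairs supplied.

**Claim 3.** *If an $s$-clustered demand is achievable with memory $m$, then round protocols of cost $N\le(1+\eta)k\mu t+o(t)$ produce its target with fidelity tending to one. The reduction preserves the properties of being stabilizer and of being uncoded.*

*Proof.* Fix the arrivals and divide them into intervals of $\theta$ successive arrivals. Each interval becomes a round. Between rounds, the switch teleports its memory to the helper and back, which costs at most $2m$ pairs.

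Call an arrival a *repeat* if an earlier arrival in its interval came from the same cluster. For a repeat at user $i$, use a preliminary round to create a Bell pair between $i$ and the helper, at a cost of two pairs. In the main round, link the switch to the helper in place of $i$, and let the helper swap. Each repeat thus costs two additional pairs.

An interval has at most $\binom\theta2s/k$ repeats on average. By the law of large numbers, with probability tending to one,

$$N\le k\mu t\left(1+\frac{2m}{\theta}+\frac{(\theta-1)s}{k}\right)+o(t).$$

Take $\theta=\lceil\sqrt{2mk/s}\rceil$, so that the last two terms in parentheses sum to at most $\eta$. The fidelity conditioned on the arrivals tends to one in probability. We may therefore fix arrivals for which both properties hold. ∎

In a stabilizer round protocol, replace each discard by a $Z$ measurement. Each complete record of outcomes and random choices then gives a pure stabilizer output. Distinct pure stabilizer states have squared overlap at most $1/2$ [23]. Once the fidelity exceeds $1/2$, some record therefore gives exactly $\Gamma$. We fix such a record for the rest of this section.

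**Claim 4.** *An $s$-clustered demand achieved by uncoded protocols satisfies $\sum_n2nC_n\le(1+\eta)k\mu$.*

*Proof.* Consider one state delivered to a group $g$. Form the bipartite graph of nodes and rounds whose edges are the Bell pairs assigned to this state. The output is a product across components, so $g$ lies in one component.

From each member, take the first two edges of a simple path to another member. These edges meet at a round. Different members give different rounds, because they belong to the same cluster. We obtain $2|g|$ distinct edges, and Claim 3 completes the proof. ∎

For a general stabilizer protocol, we translate the fixed record into linear algebra over $\mathbb F_2$. Pauli operators modulo phase form a symplectic space with two dimensions per qubit. The stabilizer of a pure stabilizer state is *Lagrangian*, meaning that it equals its symplectic complement.

Let $V_{a,w}$ be the Pauli space of the qubits that node $a$ receives in round $w$. Let $V_a$, $V_K$ and $V$ be the sums of these spaces for one node, for one cluster $K$, and for all nodes. Thus $\dim V=2N$. Let $O_a$ be the Pauli space of the outputs of $a$, and put $O=\bigoplus_aO_a$.

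With the record fixed, the switch's operations in round $w$ leave the nodes' halves of the pairs in a stabilizer state $\varphi_w$, with stabilizer $L_w$. The operations of node $a$ compose to a linear map $E_a$ whose Choi vector is proportional to a stabilizer state. Hence there is a Lagrangian $\Lambda_a\subseteq V_a\oplus O_a$ with $oE_a\propto E_av$ for all $(v,o)\in\Lambda_a$. Operations of different parties commute, so

$$\Gamma\propto\Bigl(\bigotimes_aE_a\Bigr)\bigotimes_w\varphi_w .$$

Put $L=\bigoplus_wL_w$, $\Lambda=\bigoplus_a\Lambda_a$ and $L'=O\cap(\Lambda+L)$. Every element of $L'$ stabilizes $\Gamma$ up to phase. The symplectic complement of $L'$ in $O$ is $O\cap\bigl(V+(\Lambda\cap(L\oplus O))\bigr)$, which is $L'$ itself. So $L'$ is the full stabilizer of $\Gamma$.

It follows that $T=O/L'$ embeds in $H=(V\oplus O)/(\Lambda+L)$. Let $T_a$ and $Y_a$ be the images of $O_a$ and $V_a$ in $H$, and let $T_K$ and $Y_K$ be their sums over a cluster.

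The stabilizer of a GHZ state projects onto the full Pauli space of any one of its qubits. Hence $L'$, and with it $\Lambda_a$, projects onto $O_a$. Since each delivered state lies within a cluster, we obtain

$$T_a\subseteq Y_a,\qquad T=\bigoplus_KT_K,\qquad H=V\Big/\Bigl(L+\bigoplus_aW_a\Bigr),\quad\text{where } W_a=\Lambda_a\cap V_a. \tag{4}$$

### 5.2 Analysis

We use the following construction twice. Let $J$ be a subspace of an ordered direct sum $\bigoplus_iX^i$. Let $J^i$ consist of the $i$th components of those vectors of $J$ whose later components vanish, and put $\operatorname{gr}J=\bigoplus_iJ^i$. This operation preserves dimension and inclusion. It fixes every subspace that is already a direct sum of subspaces of the $X^i$.

For subspaces $X,F\subseteq H$, write $[X]_F=\dim((X+F)/F)$, and define

$$\rho(F)=\sum_K\Bigl(\sum_{a\in K}[T_a]_F-[T_K]_F\Bigr).$$

This counts the linear relations modulo $F$ among the output spaces within clusters. Below, $\sum_\Gamma$ denotes a sum over the delivered states, with $n$ the size of each. Put $\tau=\dim T=\sum_\Gamma n$. The dimensions of the $T_a$ sum to $2\tau$, so $\rho(0)=\tau$.

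The first step is to show that these relations cannot be removed by a small $F$.

**Claim 5.** *For every subspace $F\subseteq H$ and every $\lambda\ge0$,*

$$\dim F+\lambda\rho(F)\ge\sum_\Gamma\bigl(\min\{1,\lambda(n-1)\}+\min\{n-1,\lambda\}\bigr).$$

*Proof.* Each delivered state contributes two direct summands to $T$. Its $Z$ operators give a summand of dimension one, in which the lines of all $n$ members coincide. Its $X$ operators give a summand of dimension $n-1$, in which any $n-1$ of the $n$ lines are independent.

Write $T=\bigoplus_iT^i$ and $T_a=\bigoplus_iT_a^i$ accordingly, with $t_i=\dim T^i$. Put $\sigma_i=n$ for a $Z$ summand and $\sigma_i=n/(n-1)$ for an $X$ summand. Every subspace $X\subseteq T^i$ satisfies $\sum_a\dim(T_a^i\cap X)\le\sigma_i\dim X$, with equality for $X=T^i$.

Let $J=\bigoplus_K(T_K\cap F)$. Then $\dim J\le\dim F$, and

$$\rho(F)=\sum_a\bigl(\dim T_a-\dim(T_a\cap J)\bigr)-(\tau-\dim J).$$

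Let $j_i=\dim J^i$. Since $(T_a\cap J)^i\subseteq T_a^i\cap J^i$, we get $\rho(F)\ge\sum_i(\sigma_i-1)(t_i-j_i)$. Consequently,

$$\dim F+\lambda\rho(F)\ge\sum_i\bigl(j_i+\lambda(\sigma_i-1)(t_i-j_i)\bigr)\ge\sum_it_i\min\{1,\lambda(\sigma_i-1)\}.$$

This is the stated bound. ∎

Next, we sort what the switch distributes into layers according to redundancy. Call $B\subseteq V$ *split* if it is a direct sum of subspaces of the $V_{a,w}$. Call it *cluster-split* if it is a direct sum of subspaces of the $V_K$. Define

$$\operatorname{rk}B=\dim((B+L)/L),\qquad h_\kappa(B)=\dim B-\kappa\operatorname{rk}B.$$

**Claim 6.** *There are split subspaces $V=B_0\supset B_1\supset\dots\supset B_z$ with $\operatorname{rk}B_z=0$, and numbers $1\le\kappa_1\le\dots\le\kappa_z$, such that $B_{j-1}$ and $B_j$ both maximize $h_{\kappa_j}$ over all cluster-split subspaces.*

*Proof.* Let $B$ be cluster-split, and form $\operatorname{gr}B$ using the decomposition of $V$ into rounds. Each round involves at most one node of each cluster, so $\operatorname{gr}B$ is split. Since $\operatorname{gr}L=L$, we have $\operatorname{gr}B+L\subseteq\operatorname{gr}(B+L)$. Thus $\operatorname{gr}B$ has the same dimension as $B$ and no larger rank. It therefore suffices to maximize over split subspaces.

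Split subspaces are closed under sums and intersections, and $h_\kappa$ is supermodular on them. Hence the intersection of two maximizers is a maximizer.

The space $B_0=V$ maximizes $h_1(B)=\dim(B\cap L)$. Given $B_{j-1}$ of positive rank, let $\kappa_j$ be the largest $\kappa$ for which it is a maximizer. This value is finite, by comparison with the zero subspace. There are finitely many split subspaces, so some $B$ of smaller rank is also a maximizer at $\kappa_j$. Take $B_j=B\cap B_{j-1}$, and continue until the rank is zero. ∎

**Claim 7.** *The cost of the round protocol satisfies $N\ge\sum_\Gamma c_n$.*

*Proof.* Let $F_j$ be the image of $B_j$ in $H$, so that $F_0=H$ and $F_z=0$. Put

$$d_j=\dim F_{j-1}-\dim F_j,\qquad e_j=\operatorname{rk}B_{j-1}-\operatorname{rk}B_j-d_j,\qquad x_j=\kappa_j-1.$$

All three are nonnegative. Informally, $d_j$ dimensions of layer $j$ survive the nodes' measurements and $e_j$ do not. By Claim 6,

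$$\dim B_{j-1}-\dim B_j=\kappa_j(d_j+e_j). \tag{5}$$

*Step 1: surviving dimensions are seen by many clusters.* Let $B'$ be the direct sum over $K$ of the spaces of vectors in $B_{j-1}\cap V_K$ whose images lie in $F_j$. It is cluster-split, and

$$\sum_K\dim\frac{Y_K\cap F_{j-1}}{Y_K\cap F_j}\ \ge\ \dim B_{j-1}-\dim B'\ \ge\ \kappa_j(\operatorname{rk}B_{j-1}-\operatorname{rk}B')\ \ge\ \kappa_jd_j .$$

The first inequality follows from the definition of $B'$, and the second from Claim 6. The third holds because $(B_{j-1}+L)/(B'+L)$ maps onto $F_{j-1}/F_j$. Summing over $j\le p$ gives

$$\sum_K[Y_K]_{F_p}\ge\sum_{j\le p}\kappa_jd_j. \tag{6}$$

*Step 2: relations must be paid for by measured dimensions.* Since $B_p$ is split, $V/B_p$ is the direct sum of the images $\bar V_a$ of the $V_a$. Let $\bar W_a$ be the image of $W_a$. By (4),

$$\sum_a\dim\bar W_a\ge\dim\bigl(V/(B_p+L)\bigr)-\dim(H/F_p)=\sum_{j\le p}e_j .$$

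Also $[Y_a]_{F_p}\le\dim\bar V_a-\dim\bar W_a$. With (5), this yields

$$\sum_{j\le p}\kappa_j(d_j+e_j)\ge\sum_{j\le p}e_j+\sum_a[Y_a]_{F_p}. \tag{7}$$

Within a cluster, every relation among the $T_a$ modulo $F_p$ is also a relation among the $Y_a$, because $T_a\subseteq Y_a$. Hence $\sum_a[Y_a]_{F_p}\ge\sum_K[Y_K]_{F_p}+\rho(F_p)$. Combining this with (6) and (7), we find

$$\sum_{j\le p}x_je_j\ge\rho(F_p),\qquad 0\le p\le z. \tag{8}$$

*Step 3: integrate over the layers.* For $x>0$, let $p$ be the number of indices with $x_j\le x$. Note that $\dim F_p=\sum_{j>p}d_j$. By (8) and Claim 5 with $\lambda=x^{-2}$,

$$\sum_{x_j>x}d_j+\frac1{x^2}\sum_{x_j\le x}x_je_j\ \ge\ \sum_\Gamma\left(\min\Bigl\{1,\frac{n-1}{x^2}\Bigr\}+\min\Bigl\{n-1,\frac1{x^2}\Bigr\}\right).$$

Integrate over $x\in(0,\infty)$. The left side integrates to at most $\sum_j(x_jd_j+e_j)$. Each minimum on the right integrates to $2\sqrt{n-1}$.

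Finally, $\sum_jd_j=\dim H\ge\tau$, and (8) with $p=z$ gives $\sum_jx_je_j\ge\tau$. Summing (5) over $j$,

$$2N\ge\sum_jd_j+\sum_jx_je_j+\sum_j(x_jd_j+e_j)\ge2\tau+4\sum_\Gamma\sqrt{n-1}=2\sum_\Gamma c_n.\qquad∎$$

We can now state the main result.

**Claim 8 (stabilizer capacity region).** *Every $s$-clustered demand achievable by stabilizer protocols with memory $m$ satisfies*

$$\sum_nc_nC_n\le\left(1+\sqrt{8ms/k}\right)k\mu .$$

*Conversely, for every $\varepsilon>0$ and $n_{\max}$ there is an $m_0$, independent of $k$, with the following property. If $m\ge m_0$, then every balanced demand with group sizes at most $n_{\max}$ and*

$$\sum_nc_nC_n\le(1-\varepsilon)k\mu$$

*is achievable by a stabilizer protocol.*

*Proof.* The first part follows from Claims 3 and 7 on dividing by $t$. For a balanced demand, the left side of (2) equals $\sum_nc_n(x_n)C_n/k$. Choose admissible ratios with $c_n(x_n)\le c_n/(1-\varepsilon)$ for $n\le n_{\max}$, and apply Claim 2. ∎

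This proves (1). The limiting region is a simplex, so time division between the schemes for the individual sizes is asymptotically optimal. Moreover, a constant memory comes within any fixed tolerance of the region, and improving on it by a constant factor requires $m=\Omega(k/s)$.

## 6 System with Arbitrary Local Operations

In this section, the parties may use any LOCC protocol. We assume that the users are partitioned into groups of size $n$, and that these are the only groups with positive demand. The groups serve as clusters, so Claim 3 applies with $s=n$.

### 6.1 Description

Refine the round protocol so that every outcome is public and has a single Kraus operator, and replace discards by complete measurements. The global state is then pure given the record. Denote the switch by $Q$. For a set $B$ of parties, let $S(B)$ be the entropy of its systems in the current state, and write $BQ$ for $B\cup\{Q\}$.

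Fix an integer $q\ge1$ with $q(q-5)\le2n$, and put $M=n+2q$. For the analysis only, let each group independently make one of the following choices:

- join tier $l$, with probability $1/M$ for each $l=1,\dots,q$;
- nominate one member, with probability $1/M$ for each member;
- stay idle, with probability $q/M$.

Let $Z_l$ be the set of users in tiers $1,\dots,l$, with $Z_0=\emptyset$. Let $R$ be the set of nominees and $I$ the set of users in idle groups.

For a given round, let $P$ contain exactly one user from each group, including every user linked to the switch in that round. Put

$$R_l=Z_{l-1}\cup R,\qquad A_l=Z_{l-1}\cup(Z_l\cap P).$$

We define two functions of the state, where $\mathbb E$ averages over the groups' choices:

$$\Phi=\mathbb E\sum_{l=1}^q\bigl[S(R_l)-S(A_l)+S(A_lQ)-S(Z_lQ)\bigr],\qquad U=\sum_{\text{nodes }a}S(a).$$

Between rounds the switch is empty, so $\Phi=\mathbb E\sum_l[S(R_l)-S(Z_l)]$. This does not depend on $P$, and hence changing $P$ for the next round leaves $\Phi$ unchanged.

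### 6.2 Analysis

**Claim 9.** *Let $\gamma=(M+q)/M$. Supplying a Bell pair increases $\Phi+\gamma U$ by $\gamma$. A local operation does not increase it on average.*

*Proof.* A pair shared with a user $i\in P$ adds one to $S(R_l)$ if $i\in R_l$, and one to $S(A_l)$ if $i\in A_l$. Both events have probability $l/M$. The other two entropies change equally, because $i\in A_l$ exactly when $i\in Z_l$. A pair shared with the helper affects only those last two entropies, again equally. So $\Phi$ is unchanged, while $U$ grows by one.

Now let party $j$ perform a local operation. Let $\delta(B)$ be the average decrease of $S(B)$. If $j\notin B$, then $\delta(B)$ equals the Holevo information $\chi(B)$ between the outcome and $B$. This is nonnegative and increases with $B$, by data processing. If $j\in B$, purity gives $\delta(B)=\chi(B^c)$.

Put $\Delta=\delta(\{j\})$. Then $0\le\delta(B)\le\Delta$ for all $B$. In particular, $U$ does not increase on average, and it decreases by at least $\Delta$ if $j$ is a node.

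The average increase of $\Phi$ is $\mathbb E\sum_l(x_l+y_l)$, where

$$x_l=\delta(A_l)-\delta(R_l),\qquad y_l=\delta(Z_lQ)-\delta(A_lQ).$$

If $j$ is a user, we condition on the choice of its group. We use three observations.

1. If $j\notin Z_l\cup R$, then $\mathbb Ex_l\le0$. Indeed, take $Z_{l-1}\cup(R\cap P)$ and remove the group of $j$, if any. This subset of $R_l$ has the same distribution as $A_l$, and $\chi$ is monotone.
2. If $j\notin Z_lQ$, then $y_l\le\chi(Z_lQ)-\chi(Z_{l-1}Q)$.
3. If $j\in A_lQ$, then $y_l=\chi((Z_lQ)^c)-\chi((A_lQ)^c)\le0$.

If $j$ is the switch, observations 1 and 3 show that $\Phi$ does not increase. If $j$ is the helper, observations 1 and 2 bound the increase by $\Delta$.

Suppose that $j$ is a user. Let $Z^\circ$ and $I^\circ$ be $Z_q$ and $I$ with the group of $j$ removed. They have the same distribution, so we may put

$$\alpha=\mathbb E\chi(Z^\circ Q)=\mathbb E\chi(I^\circ Q)\in[0,\Delta].$$

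*Case 1: $j$ is in no tier.* Observation 2 gives $\mathbb E\sum_ly_l\le\alpha$. If $j\notin R$, observation 1 gives $\mathbb Ex_l\le0$. If $j\in R$, then

$$x_l=\chi(A_l)-\chi(R_l^c)\le\chi(Z^\circ Q)-\chi(I^\circ Q),$$

which has mean zero. The total is at most $\alpha$.

*Case 2: $j$ is in tier $p$.* The terms with $l<p$ contribute at most $\alpha$ together, by observations 1 and 2.

For $l>p$, we have $y_l\le0$ and $x_l=\chi(A_l^c)-\chi(R_l^c)\le\Delta-\chi(I^\circ Q)$. Each such term contributes at most $\Delta-\alpha$.

For $l=p$, suppose first that $j\in A_p$. Then $x_p\le\Delta$ and $y_p\le0$. Otherwise $x_p\le\chi(A_p)$ and $y_p\le\Delta-\chi(A_pQ)$. Either way, $x_p+y_p\le\Delta$.

The total in this case is therefore at most $\alpha+\Delta+(q-p)(\Delta-\alpha)$.

Averaging over the choice of the group of $j$, the increase of $\Phi$ is at most

$$\alpha+\frac qM\Delta+\frac{q(q-1)}{2M}(\Delta-\alpha)\le\gamma\Delta .$$

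The last step uses $q(q-1)\le2M$, which is our condition on $q$. The decrease of $\gamma U$ covers this increase. ∎

**Claim 10 (arbitrary protocols).** *Let the demand be supported on a partition of the users into groups of size $n$, and let $q\ge1$ be an integer with $q(q-5)\le2n$. If the demand is achievable with memory $m$, then*

$$\left(n+\frac{qn}{n+3q}\right)C_n\le\left(1+\sqrt{8mn/k}\right)k\mu . \tag{9}$$

*Conversely, equal group rates with $C_n=k\mu/(n+2\sqrt n)$ are achievable with $m=1$.*

*Proof.* Initially $\Phi=U=0$. By Claim 9, the final average of $\Phi+\gamma U$ is at most $\gamma N$.

Suppose that $\Gamma$ contains $\nu=C_nt-o(t)$ GHZ states. In $\Gamma$ we have $U=n\nu$ and $S(Z_l)=0$. Also, $S(R_l)$ is the number of states belonging to groups that nominated a member, and its mean is $n\nu/M$. Hence $\Phi=qn\nu/M$ in $\Gamma$.

The output has $O(t)$ qubits and average fidelity tending to one. By Fannes' inequality [24], each of its entropies is on average within $o(t)$ of the value in $\Gamma$. Since $k$ is fixed,

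$$\gamma N\ge\gamma n\nu+\frac{qn\nu}M-o(t).$$

Dividing by $\gamma t$ and applying Claim 3 gives (9). The achievability statement follows from Claim 2 and (3). ∎

The choice $q=\lceil\sqrt{2n}\rceil$ is allowed for every $n$, and it gives

$$\frac{qn}{n+3q}\ge\frac{n\sqrt{2n}}{n+3\sqrt{2n}}\ge\sqrt{2n}-6 .$$

Now let $k\to\infty$ with $1\le m=o(k)$. The optimal cost per state is asymptotically between $n+\sqrt{2n}-6$ and $n+2\sqrt n$. By (9), it is also strictly larger than $n$ for every $n\ge2$. These are the bounds on the lost fraction of capacity stated in the introduction.

## 7 Conclusion

We determined the asymptotic capacity region of a switch with sublinear memory under stabilizer protocols, for balanced traffic confined to small clusters. An $n$-partite state costs $(1+\sqrt{n-1})^2$ link pairs, and a constant memory comes arbitrarily close to this cost. For disjoint groups and arbitrary LOCC, we determined the loss due to small memory up to a factor tending to $\sqrt2$ as $n$ grows. With coding, large GHZ states can be served at nearly the full link rate by a switch that stores a single qubit.

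We have not shown that $c_n$ remains optimal when non-Clifford operations are allowed, and Table 1 shows a substantial gap for small $n$. The scheme also moves the storage burden to the users, who must hold many windows before a block can be decoded. The effects of finite user memory, delay constraints and decoherence on the region remain open.
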